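\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bag}{\textnormal{\textsc{bag}}}
\newcommand{\B}{\mathcal B}
\newcommand{\hp}{\hat\pi}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf How Much Data Does It Take to Expose an Underfitted Classifier?---A Sharp Law for Goodness-of-Fit Assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BAGofT of Zhang, Ding, and Yang assesses a classification procedure by searching part of the data for regions of poor fit and checking them on the rest. Its null hypothesis tolerates an error $r$, set by the convergence rate of the procedure, and its power theory assumes that the search succeeds. We remove this assumption and determine what the approach costs. Suppose that some test detects a violation of the tolerance from $n$ observations, with error probabilities $\delta$. We show that a weighted BAGofT detects it from order
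$n+n^2r^2/\log(1/\delta)$ observations. A single region suffices if the first term is multiplied by a logarithm. No condition is placed on the covariate distribution, the dimension, or the smoothness of the true probabilities. This order is the best possible among all tests whose size is controlled conditionally on the covariates, whether or not they split the data. Thus, for a procedure with error $N^{-a}$, $0<a\le 1/2$, a conditional assessment based on $N$ observations is worth order $N^{1/2+a}$ observations in the worst case. For parametric models, the loss vanishes to first order.
\end{abstract}

\noindent{\it Keywords:} goodness-of-fit test, classification procedure, adaptive partition, tolerant testing, conditional inference

\section{Introduction}\label{sec:intro}

A goodness-of-fit (GOF) assessment asks whether the probabilities fitted by a classifier are close to the true ones. For learning procedures with no parametric form, \citet{ZDY}, henceforth ZDY, proposed the binary adaptive goodness-of-fit test (BAGofT). It looks for regions of poor fit in a training set and checks them on a validation set. Since no fitted procedure is exact, its null hypothesis tolerates an error of the order of the convergence rate.

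This design has two attractions. The size is controlled given the covariates, however the regions were found. Also, a rejection tells the analyst where the classifier is wrong. We study the cost of these features through the following question:
\textit{If some test can tell that a classification procedure is underfitted, how many observations are needed to locate the underfitting and confirm it?}

The available theory leaves this open. The power results of ZDY assume that the search finds a suitable region (their Conditions~5 and~7). They justify this by assuming that an auxiliary learner estimates the error of the classifier uniformly, with an accuracy finer than that error (their Condition~9). This comes close to assuming that a better classifier is already at hand, whereas testing is often possible long before estimation.

Later work has widened the range of methods. \citet{HCZ} and \citet{SPARK} replace the search by prescribed families of residual projections. \citet{GRASP} and \citet{CL} test tolerant hypotheses with the help of a score function or a second classifier. These papers establish validity, and power under conditions on the projections or the auxiliary learner. For exact null hypotheses, \citet{GHP} show that classifier-based tests are minimax optimal, or nearly so, over several particular classes. We know of no result that compares this type of assessment with the best possible test under a tolerant null.

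We make that comparison for every alternative. Call an arbitrary test of tolerance $r$, with $n$ observations and error probabilities $\delta$, a \emph{benchmark}. Our main result is that the worst-case number of observations needed to match a benchmark is
\begin{equation}\label{law}
N\ \asymp\ n+\frac{n^2r^2}{\log(1/\delta)}.
\end{equation}
For the upper bound, we turn the benchmark into a search algorithm for the BAGofT. The assumption that the search succeeds is thereby replaced by the unavoidable assumption that the lack of fit is detectable. The lower bound holds for every test that is valid conditionally on the covariates, even when the lack of fit has constant size. Consequently, no choice of learner, partition, statistic, or splitting scheme can improve \eqref{law} while keeping conditional validity. At fixed error probabilities, the worst-case cost is a bounded factor exactly when $r=O(n^{-1/2})$. This separates parametric models from more slowly converging procedures.

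Several earlier ideas enter the proofs. Turning a distinguisher into a predictor goes back to \citet{Yao}, and was used for learning by \citet{Vadhan} and \citet{KL}. We start from the Doob martingale of a test, as do \citet{KvM}. The forward and reverse martingale argument that converts a leave-one-out bound into a high-probability bound is due to \citet{ACSZ}. Our outer loop is the online gradient method of \citet{Zink}, used against a distinguisher in the manner of \citet{TTV} and \citet{OI}.

The closest analogue of \eqref{law} concerns adaptive and oblivious contamination. There, \citet{BV} give a general reduction whose cost is polynomial in the sample size and in the logarithm of the domain size, and \citet{CHLLN} separate the two models for mean testing. Our bound is free of the domain, is sharp, and yields a region of poor fit. That conditioning on covariates can be costly was shown for estimation by \citet{Brown}.

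Section~\ref{sec:form} sets up the comparison. Section~\ref{sec:main} defines the test and states the results. Section~\ref{sec:alg} describes the search algorithm, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Setup}

An observation is a pair $Z=(X,Y)$. The covariate $X$ has distribution $\mu$ on a measurable space $\mathbb S$, the response $Y$ is binary, and $\pi(x)=P(Y=1\mid X=x)$. We write $P_{\mu,\pi}$ and $E_{\mu,\pi}$ for i.i.d.\ sampling from this distribution.

The procedure to assess is fitted on a separate part of the data. We condition on that part, so the fitted probability function $\hp$ is fixed. For a tolerance $r\ge0$, the null hypothesis is
\[
H_0:\ \pi\in\B=\Bigl\{q:\ \sup_{x\in\mathbb S}|q(x)-\hp(x)|\le r\Bigr\},
\]
where all functions are measurable. The null hypothesis of ZDY says that the uniform error is $O_p$ of a given rate. It implies $H_0$ with probability tending to one whenever $r$ exceeds that rate by a diverging factor, however slowly it diverges.

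\begin{condition}[Bounded fitted probabilities]\label{bdd}
There is a constant $c_0\in(0,1/2)$ with $c_0+r\le\hp(x)\le1-c_0-r$ for all $x$.
\end{condition}

This corresponds to Condition~8 of ZDY. Under the alternative, $\pi$ may take any values in $[0,1]$.

\subsection{Benchmark tests}

A benchmark is a measurable function $\varphi:(\mathbb S\times\{0,1\})^n\to[0,1]$, read as a rejection probability. It may depend on $\hp$ and $r$.

\begin{condition}[Detectable lack of fit]\label{det}
For the benchmark $\varphi$ and a given $\delta\in(0,1/2)$, the pair $(\mu,\pi)$ satisfies
\begin{equation}\label{eq:det}
E_{\mu,q}\,\varphi\le\delta\ \text{ for all }q\in\B,\qquad E_{\mu,\pi}\,\varphi\ge1-\delta.
\end{equation}
\end{condition}

The size requirement concerns only the true $\mu$. Thus $\varphi$ may be a minimax test for any class of alternatives, and may even be designed with knowledge of $\mu$. We put
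\[
L=\log\frac1{4\delta(1-\delta)}>0,
\]
and note that $L\asymp\log(1/\delta)$ for $\delta\le1/3$.

\subsection{Covariate-conditional tests}

\begin{definition}[Covariate-conditional test]
A possibly randomized test on $N$ observations is covariate-conditional at level $\alpha$ if, for all $x_1,\dots,x_N$ and all $q\in\B$, it rejects with probability at most $\alpha$ when the responses are independent Bernoulli$(q(x_i))$ variables.
\end{definition}

This is the usual fixed-design notion of validity. The size argument of ZDY is an asymptotic version of it, since it conditions on the training set and the validation covariates. The definition does not restrict the form of the test.

\section{The Sample Cost of the BAGofT}\label{sec:main}

\subsection{Test statistic}

A training set of size $n_1$ is used to choose a \emph{score} $h:\mathbb S\to[-1,1]$, which indicates the direction in which $\hp$ appears to need correction. On an independent validation set of size $n_2$, we compute
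\begin{equation}\label{stat}
T=\frac{\sum_{i=1}^{n_2}\bigl[h(X_i)\{Y_i-\hp(X_i)\}-r|h(X_i)|\bigr]}{\{\sum_{i=1}^{n_2}h(X_i)^2\}^{1/2}},
\qquad \bag=\exp(-2T_+^2),
\end{equation}
with $T_+=\max(T,0)$ and $0/0=0$. We reject when $\bag\le\alpha$, and call this test the weighted BAGofT.

The choice $h=\pm I_G$ corresponds to the two-group partition $\{G,\mathbb S\setminus G\}$. The Pearson statistic of ZDY for that partition is at least $4T_+^2$, so their $\chi^2_2$ $p$-value is at most $\bag$. Unlike their statistic, \eqref{stat} subtracts the tolerated bias. Its size is therefore controlled for every $n_2$.

\begin{proposition}[Size under $H_0$]\label{size}
For any rule for choosing $h$ and any $\alpha\in(0,1)$, the weighted BAGofT is covariate-conditional at level $\alpha$.
\end{proposition}

Indeed, under $H_0$ the numerator of $T$ is at most $\sum_i h(X_i)\{Y_i-\pi(X_i)\}$. Given the training set and all covariates, Hoeffding's inequality yields $P(T\ge t)\le e^{-2t^2}$ for $t>0$.

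\subsection{Theory for testing parametric classification models}

We begin with the case in which the tolerance costs nothing. Let $\mathcal F$ be a model for $\pi$, and let $\hp_m$ be its fit from $m$ observations.

\begin{condition}[Parametric rate of convergence]\label{par}
The fit $\hp_m$ belongs to $\mathcal F$ and takes values in $[2c_0,1-2c_0]$. If $\pi\in\mathcal F$, then $\sup_x|\hp_m(x)-\pi(x)|=O_p(m^{-1/2})$.
\end{condition}

\begin{theorem}[No first-order loss for parametric models]\label{thm:par}
Assume Condition~\ref{par}. Let $\varphi_n$ be tests on $n$ observations, let $\delta_n\to0$, and let $\mathcal A_n$ be the set of $(\mu,\pi)$ with
\[
\sup_{q\in\mathcal F}E_{\mu,q}\varphi_n\le\delta_n,\qquad E_{\mu,\pi}\varphi_n\ge1-\delta_n.
\]
For each $\alpha\in(0,1)$, there is a weighted BAGofT with asymptotic size at most $\alpha$ when $\pi\in\mathcal F$ and power tending to one uniformly over $\mathcal A_n$. It uses $(1+o(1))n$ observations in all, including those used to fit the model, and has $n_2=o(n_1)$.
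\end{theorem}

\subsection{Theory for assessing general classification procedures}

The next result is the upper bound in \eqref{law}. The algorithm in it does not use $\mu$ or $\pi$.

\begin{theorem}[Power against every detectable alternative]\label{thm:up}
Assume Condition~\ref{bdd}, and put $c_1=c_0^3/512$. Take integers
\[
1\le k\le n,\qquad B\ge\max\Bigl\{1,\ \frac{4nr^2}{c_0^3L}\Bigr\},\qquad n_2\ge1 .
\]
Let $h$ be the output of Algorithm~\ref{alg} on $n_1=B(n+k)$ observations. For every $(\mu,\pi)$ satisfying Condition~\ref{det},
\begin{equation}\label{power}
P_{\mu,\pi}\bigl(\bag>e^{-c_1n_2L/n}\bigr)\le e^{-c_1BkL/n}+e^{-c_1n_2L/n}.
\end{equation}
If $B=1$, the first inequality in \eqref{eq:det} is needed only for $q=\hp$.
\end{theorem}

The resulting test is valid for every covariate distribution, even if the benchmark is not. The score can also be replaced by one region.

\begin{theorem}[A single region suffices]\label{thm:region}
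In the setting of Theorem~\ref{thm:up}, suppose that $L\le n$ and put $W=2\log\{16n/(c_0^3L)\}$. With $n_2$ further training observations, one can choose a set $G$ and a sign such that the test with score $\pm I_G$ satisfies \eqref{power} with $n_2$ replaced by $n_2/(4W)$.
\end{theorem}

At fixed error probabilities, a two-group BAGofT therefore matches any benchmark with $O(n\log n+n^2r^2)$ observations. One might expect finer partitions or a different statistic to remove the quadratic term. No covariate-conditional test can do so.

\begin{theorem}[Lower bound for all covariate-conditional tests]\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $N\ge n\ge4$, $0<r\le1/200$, $\eta>0$, and $\hp\equiv1/2$.
\begin{enumerate}
\item[(a)] There are a covariate space, a family $\mathcal A$ of distributions, and a benchmark on $n$ observations such that every member of $\mathcal A$ has $\|\pi-\hp\|_{L_2(\mu)}\ge1/6$ and satisfies \eqref{eq:det} with
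\[
\delta=4\exp(-cn^2r^2/N).
\]
Yet every covariate-conditional level-$\alpha$ test on $N$ observations has power at most $\alpha+\eta$ at some member of $\mathcal A$.
\item[(b)] If $Nr^2\log(1/r)\le n$, the same holds with a benchmark whose size is at most $\delta$ for \emph{every} covariate distribution. The power bound is then $\alpha+\eta+ne^{-N/n}$.
\end{enumerate}
\end{theorem}

To combine the bounds, fix $c_0=1/4$. Let $N^*(n,r,\delta)$ be the least $N$ with the following property: for every covariate space, every fit satisfying Condition~\ref{bdd}, and every benchmark on $n$ observations, some covariate-conditional level-$\delta$ test on $N$ observations has power at least $1-\delta$ wherever Condition~\ref{det} holds.

\begin{corollary}[The exact order of the cost]\label{cor}
For $\delta\le1/3$, $0\le r\le1/200$, and $n\ge32\log(1/\delta)$,
\[
N^*(n,r,\delta)\asymp n+\frac{n^2r^2}{\log(1/\delta)}
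\]
with absolute constants. The weighted BAGofT attains this order with $n_2=O(n)$.
\end{corollary}

For example, fix $\delta$ and suppose that $N$ observations are available and $r=N^{-a}$ with $0<a\le1/2$. The weighted BAGofT then matches all benchmarks with up to order
\[
\sqrt N/r=N^{1/2+a}
\]
observations, and no covariate-conditional test can guarantee more. For the neural network rate $a=1/4$ considered by ZDY, this is $N^{3/4}$. A validation set of that order is enough, and the remaining data go to the search.

For $1/6<a<1/2$, part~(b) applies at this value of $n$. The polynomial loss is then due to conditioning itself, since the competing test needs no assumption on the covariates either.

The distributions in Theorem~\ref{thm:low} are specially constructed. For tests based on partitions, the quadratic term also appears in ordinary logistic regression with a known covariate distribution.

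\begin{theorem}[Logistic regression with Gaussian covariates]\label{thm:logit}
Let $\mu=\mathcal N(0,I_d)$, $\hp\equiv1/2$, $0<r\le1/10$, and $\pi_w(x)=1/(1+e^{-w^\top x})$ for $\|w\|=1$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] A benchmark with $n\le C\sqrt d$ satisfies \eqref{eq:det} with $\delta=0.05$ for every $w$.
\item[(b)] Suppose that a test chooses a partition into at most $K$ groups from the training set, uses only the group labels and responses of the validation set, and has level $\alpha$ given the training set. If $0<\eta\le1/3$ and
\[
n_1+\log(K/\eta)\le\frac{c\,dr^2}{\log(Kn_2/\eta)},
\]
then its power is at most $\alpha+2\eta$ for some $w$.
\end{enumerate}
\end{theorem}

Part~(a) is the familiar $\sqrt d$ phenomenon \citep[see][]{KV}. Part~(b) shows that the term $n^2r^2\asymp dr^2$ is needed up to a logarithm, even with polynomially many groups.

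\section{Constructing the Adaptive Score and Partition}\label{sec:alg}

Throughout, let $\kappa=c_0^3/2$, $\theta=1/32$, and $\varepsilon=\kappa L/n$.

\subsection{A score against one null function}

Fix $q\in\B$ and put $f=\delta+(1-2\delta)\varphi$. For an ordered sample $z=(z_1,\dots,z_n)$ and $0\le j\le n$, let $f_j(z)$ be the expectation of $f$ when each $y_i$ with $i>j$ is redrawn independently from Bernoulli$(q(x_i))$. Define
\[
a_j(z)=\kappa\,\frac{f_j(z)|_{y_j=1}-f_j(z)|_{y_j=0}}{f_{j-1}(z)},\qquad 1\le j\le n.
\]
This number measures how much a positive response at $x_j$ would move the benchmark toward rejection. It does not depend on $y_j$.

Let $D$ be a data set with at least $n-1$ observations, and let $x\in\mathbb S$. Draw an ordered sample of $n-1$ observations from $D$ without replacement. Insert $x$ at an independent uniform position $j\in\{1,\dots,n\}$, and evaluate $a_j$. Let $H_q(x;D)$ be the expectation of the result over these random choices. It is symmetric in the observations of $D$.

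\subsection{A score against the whole null hypothesis}

A score that refutes one $q$ may be explained by another member of $\B$. Algorithm~\ref{alg} therefore moves $q$ in the direction of the score, as far as the tolerance allows, and repeats the search on a new batch. The benchmark refutes every one of these functions, while their distance from $\hp$ never exceeds $r$. After order $nr^2/L$ rounds, the average score refutes all of $\B$ at once.

\begin{algorithm}
\caption{An adaptive score derived from a benchmark}\label{alg}
\begin{algorithmic}[1]
\State Split the training set into batches $D^{(1)},\dots,D^{(B)}$ of size $n+k$.
\State $q_1\gets\hp$.
\For{$b=1,\dots,B$}
\State $h_b\gets H_{q_b}(\cdot\,;D^{(b)})$.
\State $q_{b+1}\gets\min\{\hp+r,\ \max(\hp-r,\ q_b+h_b)\}$.
\EndFor
\State\Return $h=B^{-1}\sum_{b=1}^Bh_b$.
\end{algorithmic}
\end{algorithm}

\subsection{From a score to a region}\label{sec:region}

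For $\varepsilon/8\le|s|\le1$, let $G_s=\{x:h(x)/s>1\}$ and $h^s=sI_{G_s}$. Since $W=2\log(8/\varepsilon)$, the measure $\rho(ds)=ds/(W|s|)$ is a probability distribution on this range. On $n_2$ new training observations, compute
\[
S(s)=\sum_i\Bigl[h^s(X_i)\{Y_i-\hp(X_i)\}-r|h^s(X_i)|-\tfrac38h^s(X_i)^2\Bigr].
\]
Draw $\hat s$ from the distribution proportional to $e^{\theta S(s)}\rho(ds)$, a Gibbs rule as in \citet{Catoni}. The selected score is $\sgn(\hat s)I_{G_{\hat s}}$.

\section{Conclusion and Discussion}\label{sec:disc}

Any lack of fit that some test can detect can also be located and confirmed by data splitting. The worst-case cost is \eqref{law}, and it is shared by all covariate-conditional tests. The convergence rate of the procedure thus governs both the size of the tolerated error and the amount of data needed to expose a much larger one.

Our results concern sample size. Algorithm~\ref{alg} takes a benchmark as input and uses exact averages over exponentially many terms. We make no claim about its running time or about the Random Forest search of ZDY. Also, \eqref{law} is a worst-case law, and particular alternatives can be much cheaper.

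Two statistical questions remain. When $\mu$ is known, Theorem~\ref{thm:logit} limits partition tests, but other covariate-conditional tests may do better. When the benchmark must be valid for every $\mu$, we have not determined the cost for rates $N^{-a}$ with $a\le1/6$.

\appendix
\section{Proof of the main theorems}

We prove Theorem~\ref{thm:up} first, and deduce Theorems~\ref{thm:region} and~\ref{thm:par} from it. The lower bounds come last. For $a,e\in[-1,1]$, write
\[
\ell_\lambda(a,e)=ae-\lambda a^2 .
\]

\subsection{Three lemmas}

\begin{lemma}[Exponential bounds]\label{L1}
For any random pair $(a,e)$ in $[-1,1]^2$ and any $\lambda\in[0,1]$,
\[
E\exp(\theta\ell_\lambda)\le\exp(\theta E\ell_{\lambda-1/8}),\qquad
E\exp(-\theta\ell_\lambda)\le\exp(-\theta E\ell_{\lambda+1/8}).
\]
The same holds for conditional expectations.
\end{lemma}

\noindent\textit{Proof.}
We have $|\ell_\lambda|\le2|a|$, so $\theta^2\ell_\lambda^2\le\theta a^2/8$. Since $\exp(v)\le1+v+v^2$ for $|v|\le1$,
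\[
\exp(\pm\theta\ell_\lambda)\le1\pm\theta\ell_{\lambda\mp1/8}.
\]
Take expectations and use $1+v\le\exp(v)$. \hfill$\square$

\medskip
Fix $q\in\B$. For an ordered sample $z$ of size $n$, let $\Lambda(z)=\log\{f(z)/f_0(z)\}$. For $D_t=(Z_1,\dots,Z_t)$ with $t\ge n$, let $\bar\Lambda_t$ be the average of $\Lambda$ over all ordered samples of size $n$ drawn from $D_t$ without replacement. Let $D_t^{-i}$ be $D_t$ without $Z_i$.

\begin{lemma}[A leave-one-out inequality]\label{L2}
Under Condition~\ref{bdd}, $|H_q|\le1$, and for every data set of size $t\ge n$,
\[
\frac1t\sum_{i=1}^t\ell_1\bigl(H_q(X_i;D_t^{-i}),\,Y_i-q(X_i)\bigr)\ge\frac\kappa n\bar\Lambda_t .
\]
\end{lemma}

\noindent\textit{Proof.}
By definition,
\[
f_{j-1}=q(x_j)f_j|_{y_j=1}+\{1-q(x_j)\}f_j|_{y_j=0}.
\]
Hence $0<f_j/f_{j-1}\le1/c_0$ for either value of $y_j$, and $|a_j|\le\kappa/c_0\le1$. Moreover, $f_j/f_{j-1}=1+u_j$, where $u_j=a_j\{y_j-q(x_j)\}/\kappa$.

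For $0<1+u\le1/c_0$, we have
\[
u-\log(1+u)=\int_0^u\frac{v}{1+v}\,dv\ge\frac{c_0u^2}2 .
\]
Since $|y_j-q(x_j)|\ge c_0$ and $\kappa=c_0^3/2$, this gives $\kappa\log(1+u_j)\le\ell_1(a_j,y_j-q(x_j))$. Summing over $j$,
\begin{equation}\label{path}
\frac1n\sum_{j=1}^n\ell_1\bigl(a_j(z),y_j-q(x_j)\bigr)\ge\frac\kappa n\Lambda(z).
\end{equation}
Now choose $i$ uniformly from $\{1,\dots,t\}$ and make the random choices that define $H_q(X_i;D_t^{-i})$, placing $Z_i$ at position $j$. The resulting $z$ is a uniform ordered sample from $D_t$, independent of $j$. By concavity of $\ell_1$ in its first argument, the left side in the lemma is at least the average of the left side of \eqref{path} over such $z$. \hfill$\square$

\medskip
Define the concave functional
\[
R_q(h)=\int\{h(\pi-q)-\tfrac34h^2\}\,d\mu .
\]

\begin{lemma}[The gain from one batch]\label{L3}
Assume Condition~\ref{bdd}, $E_{\mu,q}\varphi\le\delta$, and $E_{\mu,\pi}\varphi\ge1-\delta$. For $1\le k\le n$,
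\[
E_{\mu,\pi}\exp\Bigl\{-\frac{\theta k}3R_q\bigl(H_q(\cdot\,;D_{n+k})\bigr)\Bigr\}\le\exp\Bigl(-\frac{\theta k\varepsilon}3\Bigr).
\]
\end{lemma}

\noindent\textit{Proof.}
All sums run over $t=n+1,\dots,n+k$. Put
\[
H_t=H_q(\cdot\,;D_{t-1}),\qquad A_t=\ell_{7/8}\bigl(H_t(X_t),Y_t-q(X_t)\bigr).
\]
We establish three exponential bounds.

First, Lemma~\ref{L1} gives $E(e^{\theta A_t}\mid D_{t-1})\le e^{\theta R_q(H_t)}$. Iterating,
\begin{equation}\label{e1}
E\exp\Bigl[\theta\sum_t\{A_t-R_q(H_t)\}\Bigr]\le1 .
\end{equation}

Second, let $\mathcal G_t$ be the $\sigma$-field of events, determined by $D_{n+k}$, that are invariant under permutations of the first $t$ observations. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$. The variable $A_t$ is $\mathcal G_{t-1}$-measurable, and $\bar\Lambda_t$ is $\mathcal G_t$-measurable. Conditional expectation given $\mathcal G_t$ averages over these permutations. Lemmas~\ref{L1} and~\ref{L2} therefore give
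\[
E(e^{-\theta A_t}\mid\mathcal G_t)\le e^{-\theta\kappa\bar\Lambda_t/n}.
\]
Conditioning successively on $\mathcal G_{n+1},\dots,\mathcal G_{n+k}$, we obtain
\begin{equation}\label{e2}
E\exp\Bigl[\theta\sum_t\{\kappa\bar\Lambda_t/n-A_t\}\Bigr]\le1 .
\end{equation}

Third, $f_0$ depends only on the covariates, so $E_{\mu,\pi}f_0=E_{\mu,q}f\le2\delta(1-\delta)$. Convexity gives $1/f\le\varphi/(1-\delta)+(1-\varphi)/\delta$, so $E_{\mu,\pi}(1/f)\le2$. By the Cauchy--Schwarz inequality, $Ee^{-\Lambda/2}\le e^{-L/2}$. It follows that $Ee^{-s\Lambda}\le e^{-sL}$ for $0\le s\le1/2$. The quantity $k^{-1}\sum_t\bar\Lambda_t$ is an average of variables distributed as $\Lambda$. Jensen's inequality with $s=\theta\kappa k/n$ yields
\begin{equation}\label{e3}
E\exp\Bigl[-\theta\sum_t\kappa\bar\Lambda_t/n\Bigr]\le e^{-\theta k\varepsilon}.
\end{equation}

Applying H\"older's inequality to the cube roots of the variables in \eqref{e1}--\eqref{e3},
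\begin{equation}\label{e4}
E\exp\Bigl\{-\frac\theta3\sum_tR_q(H_t)\Bigr\}\le e^{-\theta k\varepsilon/3}.
\end{equation}
For each $t$, the average of $H_t$ over all orderings of $D_{n+k}$ is $H_q(\cdot\,;D_{n+k})$. Every ordering satisfies \eqref{e4}. The lemma follows from the concavity of $R_q$ and the convexity of the exponential. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:up} (Power against every detectable alternative)}

For a score $h$, let $e_h(Z)=Y-\hp(X)-r\sgn h(X)$, which lies in $[-1,1]$. Put
\[
\Gamma_\lambda(h)=E\,\ell_\lambda(h(X),e_h(Z))=\int\{h(\pi-\hp)-r|h|-\lambda h^2\}\,d\mu .
\]

Each $q_b$ lies in $\B$ and depends only on the earlier batches. Applying Lemma~\ref{L3} conditionally, batch by batch, gives
\[
E\exp\Bigl\{-\frac{\theta k}3\sum_bR_{q_b}(h_b)\Bigr\}\le e^{-\theta kB\varepsilon/3}.
\]
This is the only use of \eqref{eq:det}, and it involves only $q_1=\hp$ if $B=1$. By Markov's inequality,
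\begin{equation}\label{good}
\frac1B\sum_bR_{q_b}(h_b)\ge\frac\varepsilon2
\end{equation}
except with probability $e^{-\theta kB\varepsilon/6}$.

For any $q\in\B$, clipping gives $|q_{b+1}-q|\le|q_b+h_b-q|$ pointwise. Hence
\[
h_b(q-q_b)\le\tfrac12\{(q_b-q)^2-(q_{b+1}-q)^2\}+\tfrac12h_b^2 .
\]
We sum over $b$, use $|q_1-q|\le r$, and integrate to obtain
\[
\sum_b\int\{h_b(\pi-q)-\tfrac14h_b^2\}\,d\mu\ge\sum_bR_{q_b}(h_b)-\frac{r^2}2 .
\]
This holds for all $q\in\B$ simultaneously. Take $q=\hp+r\sgn h$, and note that $h^2\le B^{-1}\sum_bh_b^2$ and $B\ge2r^2/\varepsilon$. On the event \eqref{good},
\begin{equation}\label{margin}
\Gamma_{1/4}(h)\ge\frac\varepsilon2-\frac{r^2}{2B}\ge\frac\varepsilon4 .
\end{equation}

It remains to treat the validation set. If $A$ is the numerator of $T$ and $V=\sum_ih(X_i)^2$, then
\[
2T_+^2=\sup_{s\ge0}\,(sA-s^2V/8)\ge\sum_i\ell_{1/8}(h(X_i),e_h(Z_i)).
\]
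Thus Lemma~\ref{L1} gives, for any score,
\begin{equation}\label{val}
E(\bag^\theta\mid h)\le\exp\{-\theta n_2\Gamma_{1/4}(h)\}.
\end{equation}
Under \eqref{margin}, it follows that $P(\bag>e^{-n_2\varepsilon/8}\mid h)\le e^{-\theta n_2\varepsilon/8}$. Since $c_1L/n=\theta\varepsilon/8$, this proves \eqref{power}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:region} (A single region suffices)}

Condition on a score $h$ satisfying \eqref{margin}, and use the notation of Section~\ref{sec:region}. Wherever $h^s$ is nonzero, it has the sign of $h$. Pointwise,
\[
\int|h^s|\,\rho(ds)=\frac{(|h|-\varepsilon/8)_+}W,\qquad\int(h^s)^2\rho(ds)\le\frac{h^2}{2W}.
\]
Since $(\pi-\hp)\sgn h-r\le1$, we obtain
\[
\int\Gamma_{1/2}(h^s)\,\rho(ds)\ge\frac{\Gamma_{1/4}(h)-\varepsilon/8}W\ge\frac\varepsilon{8W}.
\]
Let $M=\int e^{\theta S(s)}\rho(ds)$. The first bound in Lemma~\ref{L1} gives
\[
E\bigl[Me^{-\theta n_2\Gamma_{1/4}(h^{\hat s})}\bigr]=\int Ee^{\theta S(s)-\theta n_2\Gamma_{1/4}(h^s)}\rho(ds)\le1 .
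\]
Two applications of Jensen's inequality and the second bound in Lemma~\ref{L1} give
\[
EM^{-1}\le Ee^{-\theta\int S\,d\rho}\le e^{-\theta n_2\varepsilon/(8W)}\int Ee^{-\theta\{S(s)-n_2\Gamma_{1/2}(h^s)\}}\rho(ds)\le e^{-\theta n_2\varepsilon/(8W)}.
\]
The statistic $T$ is the same for $h^{\hat s}$ and for $\sgn(\hat s)I_{G_{\hat s}}$. By \eqref{val} and the Cauchy--Schwarz inequality,
\[
E\,\bag^{\theta/2}\le Ee^{-\theta n_2\Gamma_{1/4}(h^{\hat s})/2}\le e^{-\theta n_2\varepsilon/(16W)}.
\]
Hence $P(\bag>e^{-n_2\varepsilon/(16W)})\le e^{-\theta n_2\varepsilon/(32W)}$. Adding the probability that \eqref{good} fails proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:par} (No first-order loss for parametric models)}

By increasing $\delta_n$ if necessary, we may assume that $L\to\infty$ and $L\le n$. Take
\[
m=k=n_2=\lceil nL^{-1/2}\rceil,\qquad r=L^{1/3}n^{-1/2},\qquad B=1,
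\]
and fit the model on $m$ observations. The total sample size is $n+3m=(1+o(1))n$.

Since $m\to\infty$ and $r\sqrt m\to\infty$, a true $\pi\in\mathcal F$ lies in $\B$ with probability tending to one. Proposition~\ref{size} gives the size. Since $r\to0$ and $nr^2/L\to0$, Theorem~\ref{thm:up} applies for large $n$, with $\hp_m\in\mathcal F$. Uniformly over $\mathcal A_n$, it gives $\bag\le e^{-c_1\sqrt L}$ with probability at least $1-2e^{-c_1\sqrt L}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low} (Lower bound for all covariate-conditional tests)}

We let the covariates carry weak information about the error of the fit. Given all covariates, the posterior mean of that error stays within the tolerance, so the responses look exactly like null responses. That posterior mean, however, depends on the noise in the other covariates. No fixed null function can imitate this dependence, and the benchmarks exploit the difference.

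\textit{The family.}
Define $\omega>0$ by $e^{-\omega^2/2}=2r$, so that $\omega>3$. Let $J=1$ in part~(a) and $J=\lfloor n/4\rfloor$ in part~(b). Put $\gamma=\{J/(2N\omega^2)\}^{1/2}\le1$, and let $d$ be large.

For a matrix $g\in\mathbb R^{J\times d}$, the covariate is $X=(A,U,V)$. Here $A$ and $U$ are independent and uniform on $\{1,\dots,J\}$ and $\{1,\dots,d\}$. Given them, $V\sim\mathcal N(\gamma g_{A,\cdot},I_d)$. Set
\[
\pi_g(X)=\tfrac12+\tfrac14\sin(\omega g_{A,U}).
\]
Give $g$ the prior with independent standard normal entries, and let $\xi$ denote a standard normal variable.

The family $\mathcal A$ consists of those $g$ whose row averages satisfy finitely many inequalities, specified as we go. Each inequality holds strictly for the corresponding normal expectation. Hence the prior probability of $\mathcal A$ tends to one as $d\to\infty$. The first requirement is that $\sin^2(\omega g_{j,u})$ average at least $4/9$ in each row. It gives $\|\pi_g-1/2\|_{L_2(\mu)}\ge1/6$.

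\textit{Conditional tests have no power.}
Given $X_1,\dots,X_N$, the entries of $g$ are independent normal variables. The entry $g_{j,u}$ has some mean $\hat g_{j,u}$ and variance $v_j=1/(1+N_j\gamma^2)$, where $N_j=\#\{i:A_i=j\}$.

Let $\mathcal E$ be the event that the $U_i$ are distinct and all $N_j\le2N/J$. In part~(a), $P(\mathcal E^c)\le N^2/d$. In part~(b), Chernoff's bound adds $Je^{-N/(3J)}\le ne^{-N/n}$. On $\mathcal E$, the responses involve distinct entries of $g$. They are therefore independent given the covariates, with
\[
P(Y_i=1\mid X_1,\dots,X_N)=\tfrac12+\tfrac14e^{-\omega^2v_{A_i}/2}\sin(\omega\hat g_{A_i,U_i}).
\]
Also, $\omega^2v_j\ge\omega^2-N_j\gamma^2\omega^2\ge\omega^2-1$. So these probabilities differ from $1/2$ by at most $e^{1/2}r/2<r$. As the $X_i$ are distinct, the probabilities are the values of some $q\in\B$.

A covariate-conditional test thus has prior average power at most $\alpha+P(\mathcal E^c)$. At some member of $\mathcal A$, its power is at most $\{\alpha+P(\mathcal E^c)\}/P(\mathcal A)$. For large $d$, this gives both power bounds.

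\textit{The benchmark in part (a).}
Drop the row index. Since $E|\xi|<1$, $Ee^{\xi^2/4}=\sqrt2$, and $E\{\xi\sin(\omega\xi)\}/4=\omega r/2$, we may require
\[
\frac1d\sum_u|g_u|\le1,\qquad\frac1d\sum_ue^{g_u^2/4}\le2,\qquad\frac1{4d}\sum_ug_u\sin(\omega g_u)\ge0.45\,\omega r .
\]
Let $m=\lfloor n/2\rfloor$, and let $\bar V$ be the mean of $V_1,\dots,V_m$. Reject when
\[
\frac1{m\gamma}\sum_{i=m+1}^{2m}(Y_i-\tfrac12)\bar V_{U_i}\ge0.4\,\omega r .
\]
The left side is $S_1+S_2$, where $S_1=m^{-1}\sum_i(Y_i-\frac12)g_{U_i}$ and $S_2$ comes from $\bar V-\gamma g$. The mean of $S_1$ is at most $r\le\omega r/3$ under any $q\in\B$, and at least $0.45\,\omega r$ under $\pi_g$. An error therefore requires $S_1-ES_1$ or $S_2$ to deviate by $\omega r/40$ in the unfavorable direction.

The summands of $S_1$ are i.i.d., and the exponential of their square has mean at most $2$. The sub-Gaussian Hoeffding inequality bounds the first probability by $2e^{-cnr^2}$. Given the second half of the data, and if its $U_i$ are distinct, $S_2$ is centered normal with variance $1/(4m^2\gamma^2)=\omega^2N/(2m^2)$. The second probability is thus at most $e^{-cn^2r^2/N}+n^2/d$. Since $N\ge n$, taking $d$ large proves (a).

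\textit{The benchmark in part (b).}
Within each value of $A$, form disjoint triples of observations in index order. There are at least $(n-2J)/3\ge n/6$ triples. For a triple $(i,i',i'')$, let $s',s''\in\{-1,1\}$ be the signs of the $U_i$th coordinates of $V_{i'}$ and $V_{i''}$, with zero counted as positive. Let $\Phi$ be the standard normal distribution function, put $\tau=2\Phi'(0)\gamma$, and define
\[
Q=(Y_i-\tfrac12)s'-\frac r{2\tau}s's''-\frac{r\tau}2 .
\]
Given $A_1,\dots,A_n$, these variables are independent across triples, and each lies in an interval of length $1+r/\tau$.

For an arbitrary covariate distribution, let $\nu(j,u)$ be the mean sign of the $u$th coordinate of $V$ given $A=j$. Under $q\in\B$, the mean of $Q$ given $A_1,\dots,A_n$ and $X_i$ is at most
\[
r|\nu|-\frac{r\nu^2}{2\tau}-\frac{r\tau}2\le0,\qquad\nu=\nu(A_i,U_i).
\]
Under the distribution indexed by $g$, we have $\nu(j,u)=2\Phi(\gamma g_{j,u})-1$, whose absolute value is at most $\tau|g_{j,u}|$. With $v(t)=1/(1+t^2)$, differentiation in $\gamma$ gives
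\[
E\bigl[\sin(\omega\xi)\{2\Phi(\gamma\xi)-1\}\bigr]=2\Phi'(0)\int_0^\gamma\omega\,v(t)^{3/2}e^{-\omega^2v(t)/2}dt\ge\tau\omega e^{-\omega^2/2}=2\tau\omega r .
\]
The inequality holds because $v^{3/2}e^{-\omega^2v/2}$ decreases on $[1/2,1]$. The conditional mean of $Q$ for a triple with $A=j$ is an average over row $j$ of $g$. Its prior expectation is therefore at least $\tau\omega r/2-\tau r\ge\tau\omega r/6$. We require it to be at least $\tau\omega r/7$ in every row.

Reject when the average of the $Q$'s is at least $\tau\omega r/14$. By Hoeffding's inequality, both error probabilities are at most
\[
\exp\Bigl\{-\frac n3\cdot\frac{(\tau\omega r/14)^2}{(1+r/\tau)^2}\Bigr\}.
\]
Here $\tau^2\omega^2\asymp n/N$, and $r^2/\tau^2\asymp Nr^2\omega^2/n$ is bounded by assumption. The bound is therefore at most $e^{-cn^2r^2/N}$, which proves (b). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor} (The exact order of the cost)}

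For the upper bound, use Proposition~\ref{size} and Theorem~\ref{thm:up} with $k=n$, $B=\lceil C(1+nr^2/L)\rceil$, and $n_2=\lceil Cn\rceil$, where $C$ is a large absolute constant.

For the lower bound, first take $\hp\equiv1/2$ and $\pi\equiv1/2+r+s$, where $s=\{2\log(1/\delta)/n\}^{1/2}\le1/4$. Comparing the mean response with $1/2+r+s/2$ satisfies \eqref{eq:det}. The Kullback--Leibler divergence of one observation from the null $q\equiv1/2+r$ is at most $5s^2$. Any test with both errors at most $\delta$ thus needs
\[
5Ns^2\ge(1-2\delta)\log\{(1-\delta)/\delta\},
\]
and so $N^*\gtrsim n$.

Next, let $N=\lfloor cn^2r^2/\log(4/\delta)\rfloor$, with $c$ from Theorem~\ref{thm:low}. If $N<n$, the preceding bound suffices. Otherwise, Theorem~\ref{thm:low}(a) with $\eta=1/4$ shows that $N^*>N$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:logit} (Logistic regression with Gaussian covariates)}

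For (a), let $\zeta=(Y-\frac12)X$ and $b=E\zeta$. Then $E\zeta\zeta^\top=I_d/4$. The inner product of two independent means of $m$ copies of $\zeta$ has expectation $\|b\|^2$ and variance at most $1/(8m)+d/(16m^2)$. Under $H_0$, $\|b\|\le r\le1/10$. The derivative of the logistic function at $t$ is at least $1/4-t^2/16$, so Gaussian integration by parts gives $w^\top b\ge3/16$ under $\pi_w$. Chebyshev's inequality with $m\asymp\sqrt d$ proves (a).

For (b), put $p=\eta/(Kn_2)$, and call a set $G$ large if $\mu(G)\ge p$. For such a set, let
\[
F_G(w)=E\{\pi_w(X)-\tfrac12\mid X\in G\}.
\]
For any unit vector $v$, Jensen's inequality gives $E\{(v^\top X)^2\mid X\in G\}\le4\log(\sqrt2/p)$. Hence $F_G$ is Lipschitz with constant at most $C\sqrt{\log(1/p)}$. It is also odd. For uniform $w$, concentration on the sphere gives
\[
P(|F_G(w)|>r)\le2\exp\{-c'dr^2/\log(1/p)\}.
\]

The joint distribution of $w$ and the training set has density at most $2^{n_1}$ relative to the one in which the responses are fair coins. Under the latter, the partition is independent of $w$. So the probability that some large group has $|F_G(w)|>r$ is at most
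\[
2^{n_1+1}K\exp\{-c'dr^2/\log(1/p)\}\le\eta,
\]
provided that $c$ is small enough.

Outside this event, define $q=1/2+F_G(w)$ on each large group and $q=1/2$ elsewhere. Then $q\in\B$. The group labels and responses under $q$ and $\pi_w$ can be coupled to agree unless a validation point falls in a small group. That has probability at most $n_2Kp=\eta$. The power, averaged over $w$, is therefore at most $\alpha+2\eta$. \hfill$\square$

\end{document}
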